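\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\ks}{\kappa_{\mathrm{sys}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Tight Rates for Bandit Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{sunlu} showed that a partially observed linear system with adversarial perturbations can be controlled from bandit feedback with $\tilde O(\frac{\beta}{\alpha}\sqrt T)$ regret, when the costs are $\alpha$-strongly convex and $\beta$-smooth. Their argument passes first to bandit convex optimization with memory (BCO-M), then to a memoryless problem, and ends with a delicate estimate of a moving cost.

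We give a one-page proof of this guarantee, using a simpler controller and two elementary lemmas. The starting point is that the total cost is strongly convex in the sequence of inputs, even though it need not be strongly convex in the policy. Working with inputs removes both reductions and the moving cost. If $\beta$ is known, the same proof gives $\tilde O(\sqrt{\beta T/\alpha})$ regret. The two lemmas also yield a short, separate proof of the BCO-M theorem of Sun and Lu.
\end{abstract}

\section{Introduction}

A controller often has to act with no statistical model of its disturbances and no formula for its cost. Online non-stochastic control \citep{agarwal2019} studies this situation for the linear dynamical system
\begin{align}\label{eq:lds}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+e_t .
\end{align}
In round $t$ the controller sees $y_t$, picks $u_t$, and pays $c_t(y_t,u_t)$. An adversary selects the costs $c_t$, the perturbations $w_t$ and the noises $e_t$. Under \emph{bandit feedback}, the amount paid is all that the controller learns about $c_t$. It is judged by its regret against a policy class $\Pi$,
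\begin{align}\label{eq:regret}
\regret_T=\sum_{t=1}^T c_t(y_t,u_t)-\min_{\pi\in\Pi}\sum_{t=1}^T c_t(y_t^\pi,u_t^\pi),
\end{align}
where $(y_t^\pi,u_t^\pi)$ is the trajectory that $\pi$ would have produced.

The first $\tilde O(\sqrt T)$ bounds for this problem needed either randomness in the perturbations \citep{cassel,snh} or quadratic costs \citep{suggala}. \citet[Theorem 10]{sunlu} removed both restrictions for strongly convex smooth costs. Their proof, the only one we know, has several layers, and most of its effort goes into the interaction between exploration and memory. This suggests a question:
\begin{quote}
\emph{Does the optimal rate for bandit control follow directly from the textbook analysis of the online Newton step?}
\end{quote}

We show that it does. Theorem~\ref{thm:control} gives the guarantee of Sun and Lu for the same systems, costs, feedback and comparators. The controller differs from theirs: it adds i.i.d.\ noise to its input and takes one projected Newton step per round. Its analysis does not use BCO-M. Since their BCO-M bound \citep[Theorem 6]{sunlu} is a result in its own right, we recover it separately in Theorem~\ref{thm:bcom}. All proofs are self-contained.

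\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & Regret & Cost & Noise added to & Moving cost\\ \hline
\citet{cassel} & $\tilde O(T^{2/3})$ & convex smooth & policy & yes\\ \hline
\citet{ghai} & $\tilde O(T^{2/3})$ & convex smooth & input & yes\\ \hline
\citet{suggala} & $\tilde O(\sqrt T)$ & str.\ convex quadratic & policy & yes\\ \hline
\citet{sunlu} & $\tilde O(\sqrt T)$ & str.\ convex smooth & policy & yes\\ \hline
Theorem~\ref{thm:control} & $\tilde O(\sqrt T)$ & str.\ convex smooth & input & no\\ \hline
\end{tabular}
\caption{Bandit control under adversarial perturbations. The last column records whether the proof needs consecutive policies to be close.}
\end{table}

\subsection{Technical Overview}

\citet{sunlu} truncate the control problem to a BCO-M instance and account for the resulting bias. They remove the memory by updating only at random, well-separated times, and analyze a delayed Newton method that explores on a shrinking ellipsoid. They then bound the moving cost by expanding a block Hessian, cutting time into $\sqrt T$ pieces, and invoking a convolution invertibility estimate of \citet{simchowitz}. Three observations make these steps unnecessary.

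\begin{enumerate}
\item \textbf{The inputs carry the curvature.} Write $u_t=Ky_t+a_t$, with $K$ stabilizing. The input $a_t=u_t-Ky_t$ is a fixed linear function of the argument of $c_t$. Hence the total cost $J(a_1,\dots,a_T)$ is strongly convex, whatever the perturbations are. One application of strong convexity to $J$ splits the regret into one term per input, and consecutive policies are never compared.

\item \textbf{Noise of fixed size suffices.} We add noise of radius $\delta$ to the input and, in the analysis, give the same noise to the comparator. It then cancels from the difference of the two input sequences. By smoothness it costs the comparator only $O(\beta\delta^2T)$.

\item \textbf{Memory is only a delay.} The derivative of $J$ in $a_t$ is essentially determined by the next $h=O(\log T)$ costs. Integration by parts in the noise of round $t$ alone estimates it, so the product of spheres that obstructs earlier estimators never arises. We wait for the estimate by letting $2h$ Newton learners take turns.
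\end{enumerate}

The estimates have second moment $\tilde O(\delta^{-2})$, so the Newton learners have regret $\tilde O(1/(\alpha\delta^2))$. Balancing this against $\beta\delta^2T$ gives the theorem.

\subsection{Related Work}

Bandit non-stochastic control was introduced by \citet{cassel} and \citet{gradu}. \citet{ghai} explored in the space of inputs in order to improve the dependence on dimension; their analysis uses slowly moving gradient descent and gives $\tilde O(T^{2/3})$ regret for smooth costs. Like theirs, our estimator is a likelihood-ratio estimator in the style of \citet{williams}, related to the one-point estimator of \citet{flaxman}. The balance between smoothing error and variance for strongly convex smooth losses is familiar from the memoryless case \citep{adx,hazanlevy}.

Under full information, the closest work is that of \citet{foster}. For known quadratic costs they avoid moving costs by running interleaved Newton learners on delayed advantage functions, obtained from the Riccati equation. Our controller has the same architecture, with strong convexity of $J$ replacing the advantage calculation. Interleaving is the standard treatment of delay \citep{weinberger,joulani}. Regrouping linear or linearized losses to turn memory into delay also appears in \citet{mhaisen} and \citet{abdullah}. Preconditioning by the known linear maps is due to \citet{simchowitz}, whose invertibility condition expresses that inputs can be recovered from outputs. Our first observation is a pointwise form of that fact.

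For BCO-M, Algorithm~\ref{alg:bcom} follows the delayed-update template that \citet{snh} and \citet{suggala} developed for quadratic losses. We show that, after a change of noise distribution, it handles non-quadratic losses directly.

\section{Preliminary}

\subsection{Bandit non-stochastic control}\label{sec:prelim-control}

In \eqref{eq:lds} we have $y_t\in\R^{d_y}$, $u_t\in\R^{d_u}$ and $x_1=0$. The controller knows $A,B,C$, the horizon $T$, and a matrix $K$ as in the next assumption.

\begin{assumption}[Stabilizability]\label{asm:system}
$\|A\|,\|B\|,\|C\|\le\ks$, and $\bar A:=A+BKC=SLS^{-1}$ with $\|K\|,\|S\|,\|S^{-1}\|\le\kappa$ and $\|L\|\le1-\gamma$, where $0<\gamma\le1$.
\end{assumption}

\begin{assumption}[Adversary]\label{asm:adv}
The sequences $(c_t),(w_t),(e_t)$ are fixed in advance, and $\|w_t\|,\|e_t\|\le R_{w,e}$.
\end{assumption}

Let $y_t(K)$ be the observation produced by the policy $u_t=Ky_t$, with $y_t(K)=0$ for $t\le0$. These vectors are deterministic. The comparators are the disturbance response controllers (DRC) of \citet{ssh}.

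\begin{definition}[DRC]
Given $m\in\mathbb N$ and $R_\M\ge1$, the class $\Pi$ consists of the policies
\[
u_t=Ky_t+\sum_{j=0}^{m-1}M^{[j]}y_{t-j}(K),\qquad \sum_{j=0}^{m-1}\|M^{[j]}\|\le R_\M .
\]
\end{definition}

List the entries of $M^{[0]},\dots,M^{[m-1]}$ as a vector $z\in\R^d$, where $d=md_ud_y$. The class becomes a convex compact set $\K\ni0$, on which $\|z\|^2\le d_uR_\M^2$. The policy $z$ plays $u_t=Ky_t+Y_tz$, where $Y_t\in\R^{d_u\times d}$ is determined by $y_{t-m+1}(K),\dots,y_t(K)$.

For any controller, call $a_t=u_t-Ky_t$ its \emph{input}. Then $x_{t+1}=\bar Ax_t+Ba_t+BKe_t+w_t$. Unrolling this recursion, the pair $v_t(a)=(y_t,u_t)$ produced by $a=(a_1,\dots,a_T)$ is
\begin{align}\label{eq:unroll}
v_t(a)=\begin{bmatrix}I\\K\end{bmatrix}y_t(K)+\sum_{i=0}^{t-1}G^{[i]}a_{t-i},
\qquad G^{[0]}=\begin{bmatrix}0\\I\end{bmatrix},\quad
G^{[i]}=\begin{bmatrix}I\\K\end{bmatrix}C\bar A^{i-1}B\quad(i\ge1).
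\end{align}
By the first block row, the controller can compute $y_t(K)$, and hence $Y_t$, before it chooses $u_t$.

Fix any positive numbers $R_y,\Gamma$ and any integer $h\ge1$ with
\[
\max_t\|y_t(K)\|\le R_y,\qquad \sum_{i\ge0}\|G^{[i]}\|\le\Gamma,\qquad \sum_{i\ge h}\|G^{[i]}\|\le\frac1T .
\]
Since $\|\bar A^i\|\le\kappa^2(1-\gamma)^i$, one valid choice is
\[
R_y=R_{w,e}\Big(1+\frac{\kappa^2\ks(1+\kappa\ks)}{\gamma}\Big),\quad
\Gamma=1+\frac{\sqrt{1+\kappa^2}\,\kappa^2\ks^2}{\gamma},\quad
h=1+\Big\lceil\frac{\log(\Gamma T)}{\gamma}\Big\rceil .
\]
We have $\|Y_t\|^2\le mR_y^2$, and $\|Y_tz\|\le\rho:=R_\M R_y$ for $z\in\K$. Call $a$ \emph{admissible} if $\|a_t\|\le2\rho$ for all $t$. By \eqref{eq:unroll}, admissible inputs satisfy
\[
\|v_t(a)\|\le R:=R_y\big(\sqrt{1+\kappa^2}+2R_\M\Gamma\big).
\]
This is the radius in \citet[Appendix B]{sunlu}, with the bounds $R_y$ and $\Gamma$ left as parameters. As there, the costs are constrained only on this ball.

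\begin{assumption}[Costs]\label{asm:cost}
Each $c_t$ is continuously differentiable. On the ball $\|v\|\le R$ it is $\alpha$-strongly convex and $\beta$-smooth, and satisfies $\|\nabla c_t(v)\|\le G_c\|v\|$ and $0\le c_t(v)\le F$.
\end{assumption}

Sun and Lu do not list a bound on the values among their assumptions, but they use one: the proof of their Lemma 11 takes every observed loss to be at most $GD=\tilde O(1)$. One may take $F=\max_tc_t(0)+G_cR^2$. Thus $F$ only limits the additive constants $c_t(0)$, which could otherwise drown the feedback.

\subsection{Bandit convex optimization with memory (BCO-M)}

This subsection is needed only for Theorem~\ref{thm:bcom}. Here $\K\subset\R^d$ is any convex compact set, of diameter at most $D$, and $\mathbb B$ is the unit ball. The learner plays $z_t\in\K+\mathbb B$. For $t\ge m$ it observes the loss $f_t(z_{t-m+1},\dots,z_t)$, and its regret against $z\in\K$ is
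\[
\regret_T(z)=\sum_{t=m}^T\big(f_t(z_{t-m+1},\dots,z_t)-f_t(z,\dots,z)\big).
\]

\begin{assumption}[Affine memory]\label{asm:affine}
The losses are fixed in advance and have the form
\[
f_t(z_{t-m+1},\dots,z_t)=\ell_t\Big(b_t+\sum_{i=0}^{m-1}G^{[i]}Y_{t-i}z_{t-i}\Big).
\]
Put $G_t=\sum_{i<m}G^{[i]}Y_{t-i}$. The matrix $H_t=G_t^\top G_t$ is revealed after round $t$. We have $\|G^{[i]}\|,\|Y_t\|,\|G_t\|\le R_H$ for some $R_H\ge1$. For some $\kappa_G\in(0,1]$, every finitely supported sequence $(a_s)$ satisfies
\begin{align}\label{eq:invert}
\sum_r\Big\|\sum_{i=0}^{m-1}G^{[i]}a_{r-i}\Big\|^2\ge\kappa_G\sum_s\|a_s\|^2 .
\end{align}
\end{assumption}

\begin{assumption}[Curvature and regularity]\label{asm:reg}
Each $\ell_t$ is continuously differentiable. It is $\alpha$-strongly convex and $\beta$-smooth, with $\alpha\le1\le\beta$, on the set of arguments that arise from $(\K+\mathbb B)^m$. On $(\K+\mathbb B)^m$ we have $\|\nabla f_t\|\le G_f$ and $0\le f_t\le F$.
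\end{assumption}

These are the conditions of \citet{sunlu}, with two bounds from their proofs made explicit: the one on $f_t$ (their Lemma 11) and the one on $\|G^{[i]}\|$ (their Lemma 13).

\subsection{Notations}

Norms are Euclidean for vectors and operator norms for matrices. We write $\|x\|_V^2=x^\top Vx$. For $V\succ0$, $\Pi_\K^V$ is the projection onto $\K$ in this norm. Following \citet{sunlu}, we treat the dimensions, $m$, $1/\gamma$, $1/\kappa_G$, and the bounds on norms, gradients and values as $\tilde O(1)$, that is, at most polylogarithmic in $T$. Then $R_y$, $\Gamma$, $h$ and $R$ can be taken to be $\tilde O(1)$ too.

\subsection{Two standard lemmas}

The first lemma supplies bounded noise with an exact integration by parts formula. We use the classical density of least Fisher information on an interval (see \citealp{bickel}), though its optimality plays no role.

\begin{lemma}[Integration by parts]\label{lem:ibp}
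Let $\theta_1,\dots,\theta_k$ be i.i.d.\ with density $p(\theta)=\cos^2(\pi\theta/2)$ on $(-1,1)$. Define $\xi,\psi\in\R^k$ by $\xi_j=\theta_j/\sqrt k$ and $\psi_j=\pi\sqrt k\tan(\pi\theta_j/2)$, and let $\mathcal D_k$ be the law of $(\xi,\psi)$. Then $\|\xi\|\le1$, both vectors have mean zero, $\E[\xi\xi^\top]\preceq I/k$, and $\E[\psi\psi^\top]=\pi^2kI$. For every continuously differentiable $\varphi:\R^k\to\R$,
\[
\E[\varphi(\xi)\psi]=\E[\nabla\varphi(\xi)].
\]
\end{lemma}

\begin{proof}
The coordinates are independent and symmetric, $|\xi_j|\le1/\sqrt k$, and $\E[\psi_j^2]=\pi^2k\int_{-1}^1\sin^2(\pi\theta/2)\,d\theta=\pi^2k$. For the last claim, note that $\psi_jp(\theta_j)=-\sqrt k\,p'(\theta_j)$ and $p(\pm1)=0$, and integrate by parts in $\theta_j$.
\end{proof}

The second lemma is the usual analysis of the online Newton step \citep{hak}.

\begin{lemma}[Newton step]\label{lem:newton}
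Let $V_0=\lambda I_d$ with $\lambda>0$, and let $V_j=V_{j-1}+P_j$ with $P_j\succeq0$. Then
\begin{align}\label{eq:potential}
\sum_{j=1}^n\tr(V_j^{-1}P_j)\le d\log(\|V_n\|/\lambda).
\end{align}
Let $o_1\in\K$ and $o_{j+1}=\Pi_\K^{V_j}(o_j-V_j^{-1}g_j)$, for arbitrary vectors $g_j$. Then $\|o_{j+1}-o_j\|_{V_j}\le\|g_j\|_{V_j^{-1}}$, and every $z\in\K$ satisfies
\begin{align}\label{eq:newton}
\sum_{j=1}^n\Big(\ip{g_j}{o_j-z}-\frac12\|o_j-z\|_{P_j}^2\Big)\le\frac\lambda2\|o_1-z\|^2+\frac12\sum_{j=1}^n\|g_j\|_{V_j^{-1}}^2 .
\end{align}
\end{lemma}

\begin{proof}
Apply $1-x\le-\log x$ to the eigenvalues of $V_j^{-1}V_{j-1}$. This gives $\tr(V_j^{-1}P_j)\le\log\det V_j-\log\det V_{j-1}$, which sums to \eqref{eq:potential}. Projection does not increase the distance to $z\in\K$, so
\[
\|o_{j+1}-z\|_{V_j}^2\le\|o_j-z\|_{V_{j-1}}^2+\|o_j-z\|_{P_j}^2-2\ip{g_j}{o_j-z}+\|g_j\|_{V_j^{-1}}^2 .
\]
Taking $z=o_j$ bounds the step, and summing over $j$ gives \eqref{eq:newton}.
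\end{proof}

\section{Optimal Regret for Bandit Control}

\subsection{Control algorithm}

Algorithm~\ref{alg:control} plays a DRC policy plus noise. It scores the noise of round $s$ by the total cost $Q_s$ of the $h$ rounds starting at $s$. The resulting update is first used in round $s+2h$, so each residue class modulo $2h$ runs its own copy of the Newton step.

\begin{algorithm}[ht]
\caption{Bandit control with input noise}\label{alg:control}
\textbf{Input:} DRC class $\K$, noise radius $\delta\in(0,\rho]$, window $h$, curvature $\mu=\alpha/(1+\kappa^2)$.
\begin{algorithmic}[1]
\STATE Set $o_1=\dots=o_{2h}=0$, and $V_s=I$ for $s\le0$.
\FOR{$t=1,\dots,T$}
\STATE Observe $y_t$, compute $Y_t$, and draw $(\xi_t,\psi_t)\sim\mathcal D_{d_u}$ independently of the past.
\STATE Play $u_t=Ky_t+Y_to_t+\delta\xi_t$ and observe $c_t(y_t,u_t)$.
\IF{$s:=t-h+1\ge1$}
\STATE Set $Q_s=\sum_{r=s}^{s+h-1}c_r(y_r,u_r)$ and $g_s=\delta^{-1}Q_sY_s^\top\psi_s$.
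\STATE Set $V_s=V_{s-2h}+\mu Y_s^\top Y_s$ and $o_{s+2h}=\Pi_\K^{V_s}(o_s-V_s^{-1}g_s)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Control regret]\label{thm:control}
Under Assumptions~\ref{asm:system}--\ref{asm:cost}, Algorithm~\ref{alg:control} satisfies
\begin{align}\label{eq:main}
\E[\regret_T]\le\frac{\beta\Gamma^2\delta^2T}{2}+\frac{\pi^2d\,d_uh^3F^2\Lambda}{\mu\delta^2}+hd_uR_\M^2+2\rho G_cR,
\end{align}
where $\Lambda=\log(1+\mu mR_y^2T)$. In particular, for $\delta=\min\{\rho,\delta_0\}$,
\[
\E[\regret_T]\le
\begin{cases}
\tilde O\big(\frac\beta\alpha\sqrt T\big)&\text{if }\delta_0=(\alpha^2T)^{-1/4},\\[3pt]
\tilde O\big(\sqrt{\beta T/\alpha}\big)&\text{if }\delta_0=(\alpha\beta T)^{-1/4}.
\end{cases}
\]
\end{theorem}

The first case is the bound of \citet[Theorem 10]{sunlu}, and like theirs it requires no knowledge of $\beta$.

\subsection{Proof of Theorem~\ref{thm:control}}

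Extend the definitions of $Q_s,g_s,V_s,o_{s+2h}$ to all $s\le T$ by stopping the sum $Q_s$ at round $T$. The extra updates change no control that is played.

Let $z\in\K$ be a best policy in hindsight; it is deterministic by Assumption~\ref{asm:adv}. Consider the inputs of the controller, of the comparator, and of the comparator with the controller's noise:
\[
a_t=Y_to_t+\delta\xi_t,\qquad a_t^\star=Y_tz,\qquad \tilde a_t=Y_tz+\delta\xi_t .
\]
All three sequences are admissible. With $J(\cdot)=\sum_{t=1}^Tc_t(v_t(\cdot))$, the regret is $J(a)-J(a^\star)$. Put $\Delta_t=a_t-\tilde a_t=Y_t(o_t-z)$, and note that $\|\Delta_t\|\le2\rho$.

\paragraph{Step 1: smoothness pays for the noise.}
By \eqref{eq:unroll}, the vector $v_t(\tilde a)-v_t(a^\star)=\delta\sum_iG^{[i]}\xi_{t-i}$ has mean zero and norm at most $\delta\Gamma$. Smoothness of $c_t$ at the deterministic point $v_t(a^\star)$ gives
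\begin{align}\label{eq:s1}
\E[J(\tilde a)]-J(a^\star)\le\frac{\beta\Gamma^2\delta^2T}{2}.
\end{align}

\paragraph{Step 2: the total cost is strongly convex.}
The map $(y,u)\mapsto u-Ky$ has norm at most $\sqrt{1+\kappa^2}$ and sends $v_t(a)-v_t(\tilde a)$ to $\Delta_t$. Hence $\alpha\|v_t(a)-v_t(\tilde a)\|^2\ge\mu\|\Delta_t\|^2$, and strong convexity of $c_t$ gives
\[
c_t(v_t(a))-c_t(v_t(\tilde a))\le\Big\langle\nabla c_t(v_t(a)),\sum_{i=0}^{t-1}G^{[i]}\Delta_{t-i}\Big\rangle-\frac\mu2\|\Delta_t\|^2 .
\]
Sum over $t$ and collect the coefficient of each $\Delta_t$:
\begin{align}\label{eq:s2}
J(a)-J(\tilde a)\le\sum_{t=1}^T\Big(\ip{\nabla_tJ}{\Delta_t}-\frac\mu2\|\Delta_t\|^2\Big),
\qquad \nabla_tJ:=\sum_{i=0}^{T-t}(G^{[i]})^\top\nabla c_{t+i}(v_{t+i}(a)).
\end{align}

\paragraph{Step 3: estimating the gradient.}
Let $q_t$ be the part of the sum $\nabla_tJ$ with $i<h$. By the choice of $h$, $\|\nabla_tJ-q_t\|\le G_cR/T$.

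Each $o_r$ is either $0$ or computed in round $r-h-1$. So none of $o_1,\dots,o_{t+h-1}$ depends on $\xi_t$. Condition on all $\xi_s$ with $s\ne t$. Then $\Delta_t$ is fixed, and so is every input up to round $t+h-1$ except $a_t$. Therefore $Q_t$ is a continuously differentiable function of $\xi_t$, and by \eqref{eq:unroll} its gradient is $\delta q_t$. Lemma~\ref{lem:ibp} gives $\E\ip{q_t}{\Delta_t}=\E\ip{\delta^{-1}Q_t\psi_t}{\Delta_t}=\E\ip{g_t}{o_t-z}$. Thus
\begin{align}\label{eq:s3}
\E\ip{\nabla_tJ}{\Delta_t}\le\E\ip{g_t}{o_t-z}+\frac{2\rho G_cR}{T}.
\end{align}

\paragraph{Step 4: the Newton step.}
Apply \eqref{eq:newton} to each residue class modulo $2h$, with $\lambda=1$ and $P_t=\mu Y_t^\top Y_t$, and add the results:
\begin{align}\label{eq:s4}
\sum_{t=1}^T\Big(\ip{g_t}{o_t-z}-\frac\mu2\|\Delta_t\|^2\Big)\le hd_uR_\M^2+\frac12\sum_{t=1}^T\|g_t\|_{V_t^{-1}}^2 .
\end{align}
The matrices $Y_t,V_t$ are deterministic, $|Q_t|\le hF$, and $\E[\psi_t\psi_t^\top]=\pi^2d_uI$. Using \eqref{eq:potential} on each class,
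\begin{align}\label{eq:s5}
\frac12\sum_{t=1}^T\E\|g_t\|_{V_t^{-1}}^2\le\frac{\pi^2d_uh^2F^2}{2\delta^2}\sum_{t=1}^T\tr(V_t^{-1}Y_t^\top Y_t)\le\frac{\pi^2d_uh^2F^2}{2\delta^2}\cdot\frac{2hd\Lambda}{\mu}.
\end{align}
Combining \eqref{eq:s1}--\eqref{eq:s5} proves \eqref{eq:main}.

For the two rates, Assumption~\ref{asm:cost} forces $\nabla c_t(0)=0$ and $\alpha\le G_c$, so $\Lambda=\tilde O(1)$. If $\delta_0\le\rho$, substitute $\delta=\delta_0$ in \eqref{eq:main}. If $\delta_0>\rho$, then $R\le(\sqrt{1+\kappa^2}+2\Gamma)\delta_0$, and each $c_t$ varies by at most $\beta R^2/2$ on the ball. The regret is then at most $\tilde O(\beta\delta_0^2T)$, which is again the stated rate. \qed

\section{Bandit Convex Optimization with Affine Memory}

In BCO-M the learner sees $H_t$ but not $Y_t$, so it cannot run Algorithm~\ref{alg:control}. It can still use fresh noise and update in every round, with no reduction to a memoryless problem.

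\subsection{BCO-M algorithm}

Write $I_t=\{t-m+1,\dots,t\}$. Algorithm~\ref{alg:bcom} explores on an ellipsoid and applies each gradient estimate $m$ rounds late.

\begin{algorithm}[ht]
\caption{Delayed Newton step for BCO-M}\label{alg:bcom}
\textbf{Input:} set $\K$, memory $m$, curvature $\alpha$, regularization $\lambda>0$.
\begin{algorithmic}[1]
\STATE Choose $o_1\in\K$. Set $V_0=\lambda I$, and $g_t=0$, $H_t=0$ for $t<m$.
\FOR{$t=1,\dots,T$}
\STATE Draw $(\xi_t,\psi_t)\sim\mathcal D_d$ independently. Play $z_t=o_t+n_t$, where $n_t=\sqrt\lambda\,V_{t-1}^{-1/2}\xi_t$.
\STATE If $t\ge m$, receive the loss and $H_t$, and set $g_t=\lambda^{-1/2}f_t(z_{t-m+1},\dots,z_t)\sum_{s\in I_t}V_{s-1}^{1/2}\psi_s$.
\STATE Set $V_t=V_{t-1}+\alpha H_t$ and $o_{t+1}=\Pi_\K^{V_t}(o_t-V_t^{-1}g_{t-m})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[BCO-M regret]\label{thm:bcom}
Let Assumptions~\ref{asm:affine} and~\ref{asm:reg} hold, let $\lambda\ge4m^3R_H^4$, and put $\sigma=\pi dF\sqrt m$. For every $z\in\K$, Algorithm~\ref{alg:bcom} satisfies
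\[
\E[\regret_T(z)]\le\frac\lambda2\Big(D^2+\frac{\beta mR_H^2\log(1+T)}{\alpha\kappa_G}\Big)+\frac T\lambda\Big(2m\sigma^2+m^2\sigma(G_f+R_H^3D)\Big).
\]
For $\lambda=\max\{\sqrt T,4m^3R_H^4\}$ this is $\tilde O(\frac\beta\alpha\sqrt T)$.
\end{theorem}

This is the rate of \citet[Theorem 6]{sunlu}, whose factor $G_fD$ is $\tilde O(1)$ by hypothesis. The full proof is in Appendix~\ref{app:bcom}.

\subsection{Proof Sketch}

We again give the learner's noise to the comparator. Because of the delay, Lemma~\ref{lem:ibp} applies to each of the $m$ noise vectors in a window, and shows that $g_t$ is unbiased for the gradient at the point actually played. Lemma~\ref{lem:newton} then bounds the regret against the noisy comparator, up to an error of $\tilde O(1/\lambda)$ per round from the motion of $o_t$. Finally, \eqref{eq:invert} applied to a prefix of time shows that $V_{t-1}$ dominates a multiple of $\sum_{s\le t}Y_s^\top Y_s$, so \eqref{eq:potential} bounds the cost of the noise.

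\section{Conclusion}

The $\tilde O(\sqrt T)$ rate for bandit control with strongly convex smooth costs follows from strong convexity in the inputs, one integration by parts, and the standard Newton inequality. As in \citet{sunlu}, the system is known, the adversary is oblivious, and the bound holds in expectation. Step 2 depends on strong convexity, so the argument does not settle their question of whether that assumption can be weakened.

\appendix

\section{Proof of Theorem~\ref{thm:bcom}}\label{app:bcom}

The matrices $V_t\succeq\lambda I$ are deterministic and nondecreasing. Hence the vectors $n_t$ are independent, have mean zero, and lie in $\mathbb B$. For the analysis, continue the update in line 5 up to $t=T+m$, with $H_t=0$ for $t>T$. For $m\le t\le T$ and $s\in I_t$, put $W_{t,s}=G^{[t-s]}Y_s$, so that $G_t=\sum_{s\in I_t}W_{t,s}$. Define
\[
v_t=b_t+\sum_{s\in I_t}W_{t,s}(o_s+n_s),\qquad
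\tilde v_t=b_t+\sum_{s\in I_t}W_{t,s}(z+n_s),\qquad
\Delta_t=G_t(o_t-z).
\]
The learner pays $\ell_t(v_t)$ and the comparator pays $\ell_t(b_t+G_tz)$. Assumption~\ref{asm:reg} applies at both points and at $\tilde v_t$.

\paragraph{Step 1: the estimator.}
By induction, $o_{r+1}$ is a function of $\xi_1,\dots,\xi_{r-m}$. So the centers $o_s$, $s\in I_t$, do not depend on the noise drawn during $I_t$. Fix $s\in I_t$ and condition on all noise except $\xi_s$. As a function of $\xi_s$, the loss $\ell_t(v_t)$ has gradient $\sqrt\lambda\,V_{s-1}^{-1/2}W_{t,s}^\top\nabla\ell_t(v_t)$. Applying Lemma~\ref{lem:ibp} and summing over $s\in I_t$ gives
\begin{align}\label{eq:a1}
\E\ip{g_t}{o_t-z}=\E\ip{\nabla\ell_t(v_t)}{\Delta_t}.
\end{align}
Since $|f_t|\le F$ and the $\psi_s$ are independent with mean zero,
\begin{align}\label{eq:a2}
\E\|g_t\|_{V_t^{-1}}^2\le\frac{\pi^2dF^2}{\lambda}\sum_{s\in I_t}\tr(V_t^{-1}V_{s-1})\le\frac{\sigma^2}{\lambda}.
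\end{align}
For $s\le t\le s+m$, the step bound of Lemma~\ref{lem:newton} and monotonicity of $V_r$ give $\|o_t-o_s\|_{V_s}\le\sum_{r=s}^{t-1}\|g_{r-m}\|_{V_r^{-1}}$. By \eqref{eq:a2} and monotonicity, each summand has second moment at most $\sigma^2/\lambda$. Thus
\begin{align}\label{eq:a3}
\lambda\,\E\|o_t-o_s\|^2\le\E\|o_t-o_s\|_{V_s}^2\le\frac{m^2\sigma^2}{\lambda}.
\end{align}

\paragraph{Step 2: regret against the noisy comparator.}
We have $v_t-\tilde v_t=\Delta_t+\varepsilon_t$, where $\varepsilon_t=\sum_{s\in I_t}W_{t,s}(o_s-o_t)$. Strong convexity gives
\[
\ell_t(v_t)-\ell_t(\tilde v_t)\le\ip{\nabla\ell_t(v_t)}{\Delta_t}-\frac\alpha2\|\Delta_t\|^2+\ip{\nabla\ell_t(v_t)-\alpha\Delta_t}{\varepsilon_t}.
\]
The vector $W_{t,s}^\top\nabla\ell_t(v_t)$ is a block of $\nabla f_t$, so its norm is at most $G_f$. Also $\alpha\|W_{t,s}^\top\Delta_t\|\le R_H^3D$. By \eqref{eq:a3}, the last inner product has expectation at most $(G_f+R_H^3D)m^2\sigma/\lambda$.

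Next, \eqref{eq:newton} with $P_t=\alpha H_t$ and gradients $g_{t-m}$, together with \eqref{eq:a2}, gives
\[
\E\sum_{t=m}^T\Big(\ip{g_t}{o_{t+m}-z}-\frac\alpha2\|\Delta_t\|^2\Big)\le\frac{\lambda D^2}{2}+\frac{\sigma^2T}{2\lambda}.
\]
By Cauchy--Schwarz, \eqref{eq:a2} and \eqref{eq:a3}, we have $\E\ip{g_t}{o_t-o_{t+m}}\le m\sigma^2/\lambda$. Combining these bounds with \eqref{eq:a1},
\begin{align}\label{eq:a4}
\E\sum_{t=m}^T\big(\ell_t(v_t)-\ell_t(\tilde v_t)\big)\le\frac{\lambda D^2}{2}+\frac T\lambda\Big(2m\sigma^2+m^2\sigma(G_f+R_H^3D)\Big).
\end{align}

\paragraph{Step 3: the cost of the noise.}
By smoothness, independence of the $n_s$, and $\E[\xi_s\xi_s^\top]\preceq I/d$,
\begin{align}\label{eq:a5}
\E[\ell_t(\tilde v_t)]-\ell_t(b_t+G_tz)\le\frac\beta2\sum_{s\in I_t}\E\|W_{t,s}n_s\|^2\le\frac{\beta\lambda R_H^2}{2d}\sum_{s\in I_t}\tr(V_{s-1}^{-1}Y_s^\top Y_s).
\end{align}
Fix $x\in\R^d$ and $1\le t\le T$. Apply \eqref{eq:invert} to the sequence $a_s=Y_sx$ for $1\le s\le t$, extended by zero. For $m\le r\le t-1$ the inner sum in \eqref{eq:invert} equals $G_rx$. At most $2m$ other inner sums are nonzero, and each has norm at most $mR_H^2\|x\|$. Therefore
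\[
\kappa_G\sum_{s=1}^tY_s^\top Y_s\preceq\sum_{r=m}^{t-1}H_r+2m^3R_H^4I .
\]
Since $\alpha\le1$ and $\lambda\ge4m^3R_H^4$, this yields $V_{t-1}\succeq U_t:=\frac\lambda2I+\alpha\kappa_G\sum_{s=1}^tY_s^\top Y_s$. Moreover $\|U_T\|\le\frac\lambda2(1+T)$. Applying \eqref{eq:potential} to $(U_t)$,
\[
\sum_{t=1}^T\tr(V_{t-1}^{-1}Y_t^\top Y_t)\le\sum_{t=1}^T\tr(U_t^{-1}Y_t^\top Y_t)\le\frac{d\log(1+T)}{\alpha\kappa_G}.
\]
Each $s$ lies in at most $m$ windows $I_t$. So the sum of \eqref{eq:a5} over $t$ is at most $\lambda\beta mR_H^2\log(1+T)/(2\alpha\kappa_G)$. Adding \eqref{eq:a4} proves the theorem. \qed

\end{document}
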